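# A sum-of-squares proof of the double-blind source separation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyvärinen and Hurri showed that sources which depend on each other only through their variances can be recovered from a whitened square mixture by maximizing the sum of the squared lagged covariances of the output energies. They assume that the lagged covariance matrix of the source energies has full rank. Their proof uses fourth-order cumulants, Birkhoff's theorem on doubly stochastic matrices, and strict convexity. Here, we give a proof that needs none of these: the gap between the objective function and its maximum is an explicit sum of squares, from which the maximizers can be read off. In the same model, the argument also replaces full rank by a condition that is necessary and sufficient for all global maximizers to separate the sources.

*Key words:* blind source separation, dependent component analysis, variance dependencies, contrast functions, sums of squares

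## 1 Introduction

In linear blind source separation, one records a vector $\mathbf{x}(t)$ of $n$ signals, produced from hidden sources $\mathbf{s}(t)=(s_1(t),\ldots,s_n(t))^T$ by

$$\mathbf{x}(t)=\mathbf{A}\mathbf{s}(t). \tag{1}$$

The matrix $\mathbf{A}$ is square, invertible and unknown, and the task is to undo it using only the statistics of $\mathbf{x}(t)$. A standard approach is to maximize a *contrast function*, that is, a function of a candidate unmixing matrix whose global maxima give the sources up to order and sign.

For independent sources, separation can be based on nongaussianity [1] or on variances that change over time [8,4]. Hyvärinen and Hurri [5] extended the second principle to sources whose variances depend on each other. Their contrast function requires no parametric description of the dependencies, and for this reason they named the method double-blind. Kawanabe and Müller [6] later studied such sources by means of estimating functions, and Lewis [7] obtained related identifiability results in econometrics.

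The only proof known to us that the double-blind objective is a contrast is the original one [5, Appendix A]. It converts covariances into fourth-order cumulants using a result of [4], eliminates most of them with the moment formula for cumulants, and converts the rest back. It then derives a matrix lemma from Birkhoff's theorem and the maximum principle for strictly convex functions, and applies that lemma twice.

In this paper we prove the whole theorem, including the uniqueness of the maximizers, *from the bilinearity of covariance and the expansion of one square*. No lemma is needed, and no result from the literature is invoked.

We begin with the idea of the proof and the signal model (Section 2). We then state the theorem and the identity behind it (Section 3), and work out an example (Section 4). Section 5 relates the argument to earlier work. The complete proof is in Appendix A.

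## 2 Sources with dependent variances

### 2.1 Motivation

Call the square of a signal its energy. The energy of a mixture consists of source energies and of cross terms. In the model below, the cross terms contribute nothing to covariances between different time points. As far as such covariances are concerned, an orthogonal mixing therefore just averages the source energies.

Averaging a list of numbers lowers their mean square, and the loss is exactly their variance. Nothing is lost only if the numbers being averaged are equal. Thus, an optimal output should be able to mix two sources only if they have the same energy covariances. The proof consists of writing down this variance.

### 2.2 Assumptions and notation

We use the model of [5]. Each source has unit variance and is a product

$$s_k(t)=v_k(t)\,y_k(t). \tag{2}$$

The variables $y_k(t)$ have zero mean and are mutually independent over all $k$ and $t$. The family of all the $y_k(t)$ is independent of the family of all the activity levels $v_k(t)\ge 0$. The latter may depend on each other in any way, both across sources and over time. (In [5], each $y_k$ is also identically distributed over time, which we do not need.)

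Fix a time $t$ and a lag $\Delta t\neq0$. For stationary signals the choice of $t$ is immaterial. Define the matrix $\mathbf{K}$ by

$$K_{kl}=\operatorname{cov}\big(s_k^2(t),\,s_l^2(t-\Delta t)\big). \tag{3}$$

As in [5], these covariances are assumed to exist, and $\mathbf{K}$ need not be symmetric. We write $\|\mathbf{K}\|^2=\sum_{k,l}K_{kl}^2$.

Let $\mathbf{z}(t)=\mathbf{V}\mathbf{x}(t)$ be the whitened data, so that $\mathbf{z}(t)$ has identity covariance. For an orthogonal matrix $\mathbf{W}=(\mathbf{w}_1,\ldots,\mathbf{w}_n)^T$, the outputs are

$$\mathbf{W}\mathbf{z}(t)=\mathbf{Q}\mathbf{s}(t),\qquad \mathbf{Q}=[q_{ik}]=\mathbf{W}\mathbf{V}\mathbf{A}.$$

By (2), distinct sources are uncorrelated. Hence $\mathbf{s}(t)$ also has identity covariance, $\mathbf{VA}$ is orthogonal, and $\mathbf{Q}$ runs through all orthogonal matrices as $\mathbf{W}$ does. The sources are separated when $\mathbf{Q}$ is a signed permutation matrix. (In [5], whitening is absorbed into $\mathbf{A}$, and $\mathbf{Q}$ is written $\mathbf{WA}$.)

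## 3 The contrast function and its maximizers

The objective function of [5] is

$$J(\mathbf{W})=\sum_{i,j}C_{ij}^2,\qquad C_{ij}=\operatorname{cov}\big([\mathbf{w}_i^T\mathbf{z}(t)]^2,\,[\mathbf{w}_j^T\mathbf{z}(t-\Delta t)]^2\big). \tag{4}$$

Call two sources $k\neq k'$ *twins* if rows $k$ and $k'$ of $\mathbf{K}$ are equal and columns $k$ and $k'$ are equal as well. A matrix of full rank cannot have two equal rows. The following theorem, proved in Appendix A, therefore contains Theorem 1 of [5].

**Theorem 1** *Assume the model of Section 2.2. Suppose that $\mathbf{K}$ has full rank or, more generally, that no two sources are twins. Then the maximum of $J$ over orthogonal $\mathbf{W}$ is $\|\mathbf{K}\|^2$, and it is attained if and only if $\mathbf{Q}$ is a signed permutation matrix.*

The proof rests on the identity

$$\|\mathbf{K}\|^2-J(\mathbf{W})=\sum_{i,j,k,l}q_{ik}^2\,q_{jl}^2\,(K_{kl}-C_{ij})^2, \tag{5}$$

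which holds in the model whatever $\mathbf{K}$ is. It consequently describes the maximizers even when there are twins, as shown in Appendix B:

**Corollary 1** *Assume the model of Section 2.2, with no further condition on $\mathbf{K}$. An orthogonal $\mathbf{W}$ is a global maximizer of $J$ if and only if any two distinct sources with nonzero coefficients in the same row of $\mathbf{Q}$ are twins. In particular, all global maximizers separate the sources if and only if there are no twins.*

For independent sources, $\mathbf{K}$ is diagonal, and two sources are twins exactly when both of their diagonal entries vanish. The condition then allows at most one zero on the diagonal. This parallels the familiar requirement that at most one source have zero kurtosis [1,9].

A finite sum of objectives (4) with different nonzero lags needs no new argument. Signed permutations maximize all the terms at once, so the maximizers of the sum are the common maximizers of its terms. By Corollary 1, they all separate the sources if and only if no two sources are twins at every one of the lags.

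## 4 An example

Let all the activity levels be driven by one stationary signal $\xi(t)\in\{-1,1\}$, with zero mean and with autocorrelation $\rho\ne0$ at lag $\Delta t$. Take the $y_k(t)$ to have unit variance, and put

$$v_k^2(t)=1+b_k\,\xi(t),\qquad |b_k|<1.$$

Then $K_{kl}=\rho\,b_kb_l$. This matrix has rank at most one, so for $n\geq2$ the theorem of [5] does not apply. However, sources $k$ and $k'$ are twins only when $b_k=b_{k'}$. By Theorem 1, $J$ is a contrast for any number of sources, provided that the $b_k$ are distinct.

For $n=2$ this can be checked directly. If $\mathbf{Q}$ is the rotation through an angle $\theta$, Eq. (A.1) below gives

$$J=\rho^2\Big[b_1^2+b_2^2-\tfrac12(b_1-b_2)^2\sin^2 2\theta\Big]^2 .$$

When $b_1\ne b_2$, the maxima are exactly at the multiples of $\pi/2$, which are the separating angles. When $b_1=b_2$, the function is constant.

## 5 Discussion

The closest earlier work is [5]. The model, the objective and the full-rank theorem are due to its authors. So are formula (A.1) and the observation that an unpaired zero-mean factor makes a moment vanish. We apply that observation directly to covariances, which removes the detour through cumulants. The use of the squared entries of an orthogonal matrix to analyze a contrast is already found in Comon [1].

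The algebraic ingredient is classical. Doubly stochastic averaging cannot increase a sum of convex functions [10,2], and for the square function the loss is given by the usual decomposition of variance. Sums of squared differences, weighted by the squared entries of a unitary matrix, also appear in the work of Hoffman and Wielandt [3]. Our contribution is to apply the variance decomposition to both indices of $\mathbf{K}$ at once. The bound and its case of equality then come from the single formula (5), and the invertibility of $\mathbf{K}$, which [5] uses to obtain strict convexity, is no longer required.

That *identifiability* is possible without full rank is known: Lewis [7] identifies the mixing matrix from autocovariances of second-order products, under a condition that excludes proportional rows. Corollary 1 answers a different question, namely which matrices maximize the particular objective (4). Like the theorem of [5], our statements concern global maxima of the population objective. They say nothing about local maxima or finite samples.

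In summary, the double-blind objective falls short of its maximum by a sum of variances of entries of $\mathbf{K}$. This one fact proves the separation theorem and determines the exact condition under which it holds in the model.

## A Proof of the theorem

**Step 1: the $C_{ij}$ are averages of the $K_{kl}$.** Write $s_k=s_k(t)$ and $\tilde s_l=s_l(t-\Delta t)$. By bilinearity,

$$C_{ij}=\sum_{k,k',l,l'}q_{ik}q_{ik'}q_{jl}q_{jl'}\operatorname{cov}(s_ks_{k'},\,\tilde s_l\tilde s_{l'}).$$

Let $k\ne k'$. Since $\Delta t\neq0$, each of the products $s_ks_{k'}$ and $s_ks_{k'}\tilde s_l\tilde s_{l'}$ equals $y_k(t)$ times a variable independent of $y_k(t)$. Both products thus have zero mean,¹ and the covariance vanishes. If $l\neq l'$, it vanishes likewise, with $y_l(t-\Delta t)$ in place of $y_k(t)$. What remains is

$$C_{ij}=\sum_{k,l}q_{ik}^2\,q_{jl}^2\,K_{kl}. \tag{A.1}$$

**Step 2: expanding the square.** The rows and columns of $\mathbf{Q}$ are unit vectors, so the weights $q_{ik}^2q_{jl}^2$ sum to one over $(i,j)$, and also over $(k,l)$. Using these facts for the two squared terms, and (A.1) for the cross term, we get

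$$\sum_{i,j,k,l}q_{ik}^2q_{jl}^2(K_{kl}-C_{ij})^2=\sum_{k,l}K_{kl}^2-2\sum_{i,j}C_{ij}^2+\sum_{i,j}C_{ij}^2=\|\mathbf{K}\|^2-J(\mathbf{W}).$$

This is (5). Hence $J(\mathbf{W})\le\|\mathbf{K}\|^2$, with equality if and only if

$$K_{kl}=C_{ij}\quad\text{whenever } q_{ik}\neq0 \text{ and } q_{jl}\ne0. \tag{A.2}$$

**Step 3: the maximizers.** If $\mathbf{Q}$ is a signed permutation matrix, each average (A.1) has just one nonzero weight, so (A.2) holds and the bound is attained.

Conversely, assume (A.2), and suppose that $q_{ik}$ and $q_{ik'}$ are both nonzero, with $k\neq k'$. Given any $l$, choose $j$ with $q_{jl}\ne0$. Then

$$K_{kl}=C_{ij}=K_{k'l}\qquad\text{and}\qquad K_{lk}=C_{ji}=K_{lk'}.$$

Thus $k$ and $k'$ are twins, contrary to the hypothesis. Every row of the orthogonal matrix $\mathbf{Q}$ therefore has a single nonzero entry, so $\mathbf{Q}$ is a signed permutation matrix. ∎

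¹ No further moment assumption is needed. The existence of $\mathbf{K}$ means that every $s_k\tilde s_l$ is square integrable, so both products are integrable by the Cauchy–Schwarz inequality. Write either one as $y_k(t)R$. Independence gives $E|y_k(t)R|=E|y_k(t)|\,E|R|$, and $E|y_k(t)|>0$ because $s_k$ has unit variance. So $R$ is integrable, and the mean is $E\{y_k(t)\}E\{R\}=0$.

## B Proof of the corollary

Appendix A uses the absence of twins only in its final contradiction. For any $\mathbf{K}$, it therefore shows that the global maximizers are characterized by (A.2), and that under (A.2) only twins can share a row of $\mathbf{Q}$.

Conversely, suppose that only twins share a row, and let $q_{ik}q_{jl}\neq0$. For any $(k',l')$ with $q_{ik'}q_{jl'}\ne0$, rows $k$ and $k'$ of $\mathbf{K}$ agree, and so do columns $l$ and $l'$. Hence $K_{k'l'}=K_{kl'}=K_{kl}$. All the entries with nonzero weight in the average (A.1) thus equal $K_{kl}$, which gives (A.2).

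Finally, if $k$ and $k'$ are twins, let $\mathbf{Q}$ rotate these two coordinates through $\pi/4$ and fix the others. By what was just shown, this gives a global maximizer, and it does not separate the sources. If there are no twins, Theorem 1 applies. ∎
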